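\documentclass[a4paper,fleqn,11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate,1]{label={(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ed}{\mathop{}\!\mathrm{d}}
\newcommand{\norm}[2][]{\left\|#2\right\|_{#1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\complexes}{\mathbb{C}}
\newcommand{\pd}[1]{\mathcal{B}(#1)_{++}}
\newcommand{\gmeans}{\mathcal{G}}
\newcommand{\gen}{\mathcal{D}}
\newcommand{\jump}{\mathcal{E}}
\newcommand{\toep}{\mathcal{T}}
\newcommand{\alg}{\mathcal{A}}
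\newcommand{\ulim}{\lim\nolimits_{\mathcal{U}}}

\title{Convolution semigroups of matrix geometric means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The matrix geometric means that Bunth and Vrana use to construct monotones of equivariant relative submajorization can be composed. For means indexed by a compact group this defines a convolution, which on numbers reduces to the convolution of probability measures. We determine all continuous one-parameter convolution semigroups when the group is a compact Lie group. Equivalently, we find all continuous semigroups acting on the positive definite operators on its finite dimensional representations that respect tensor products and preserve every inequality $T(\sigma)\le\sigma'$ with $T$ equivariant and completely positive. The generators obey a L\'evy--Khintchine formula in which the covariance matrix is complex Hermitian and the jumps are described by an abstract Hardy space. The diffusions include the harmonic map heat flow and, on a torus, Donaldson's heat flow. Those without drift are the limits in a central limit theorem for geometric means. Every classical convolution semigroup lifts to the means, and we determine when the lift is unique. The proofs rest on an exact representation of every mean as a prediction error on a probability space.
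\end{abstract}

\section{Introduction}

Let $\pi,\pi'$ be finite dimensional unitary representations of a compact group $G$, each equipped with a pair of positive definite operators. The triple $(\pi,\rho_0,\sigma_0)$ equivariantly relatively submajorizes $(\pi',\rho_0',\sigma_0')$ if some equivariant completely positive trace-nonincreasing map $T$ satisfies $T(\rho_0)\ge\rho_0'$ and $T(\sigma_0)\le\sigma_0'$. Bunth and Vrana \cite{BV} introduced this relation and obtained monotones for it by replacing $\sigma_0$ with a geometric mean $M^\pi(\sigma_0)$ of its orbit. A geometric mean in their sense is a monotone, concave and homogeneous map on families of positive definite operators that respects unitary conjugations, direct sums and tensor products. On families of numbers it has the form $\exp\int\ln\sigma\ed\gamma$ for a probability measure $\gamma$, which we call its weight.

Individual means are by now well studied. For two variables Frenkel, Mosonyi, Vrana and Weiner \cite{FMVW} showed that only the weighted Kubo--Ando geometric means occur. For more variables one can place the operators on arcs of a circle and interpolate to the centre, which is the matrix prediction problem of \cite{WM,HL}. Roy \cite{Roy} proved that the geometric means are exactly the limits of these circle means, answering a question from \cite{BV}. Without the tensor product axiom, Nakagawa \cite{Nak} gives a noncommutative integral representation.

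In this paper we look at the way means are composed. A mean of means is a mean \cite[Proposition 3.13]{BV}, so the set $\gmeans(G)$ of means indexed by $G$ carries a convolution, under which the weights are convolved as measures. The continuous convolution semigroups of measures are the laws of L\'evy processes, and on Lie groups they were classified by Hunt \cite{Hunt}. \emph{What are the convolution semigroups of geometric means?} To our knowledge this has not been asked before. We will see that it is the same as the following question about equivariant relative submajorization. In which ways can the second operator evolve in time, if independent systems evolve independently and an inequality $T(\sigma_0)\le\sigma_0'$, with $T$ equivariant and completely positive, remains true at all later times? This is a nonlinear counterpart of the problem solved by Lindblad \cite{Lin}.

Our main result, Theorem~\ref{thm:main}, answers the question for every compact Lie group, finite groups included. The generators are exactly the maps
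\begin{equation}\label{eq:intro}
\gen(\sigma)=L\sigma-\sum_{j,k}a_{jk}\,X_j\sigma(e)\,\sigma(e)^{-1}X_k\sigma(e)-\jump(\sigma).
\end{equation}
Here the $X_j$ form a basis of the Lie algebra, $a$ is any \emph{complex} positive semidefinite matrix, and $L$ is the generating functional of a L\'evy process with diffusion matrix $\re a$. The term $\jump$ is obtained by inverting a Toeplitz operator on an abstract Hardy space, modelled on that of the half-plane, whose underlying measure projects to the L\'evy measure.

Without drift and jumps, a real positive definite $a$ gives the harmonic map heat flow \cite{ES} into the positive definite cone. A non-real $a$ of rank one on the two dimensional torus gives Donaldson's heat flow \cite{Don}. Both equations thus come out of axioms that mention no differential geometry. We prove a central limit theorem in which the normalized convolution powers of any centred, compactly supported mean converge to a diffusion of the form \eqref{eq:intro}. For barycentres, the use of iterated means to construct a harmonic map flow is due to Sturm \cite{Sturm}, while a Hermitian covariance is familiar from the quantum central limit theorem \cite{CH}. We also show that every L\'evy process on $G$ lifts to a semigroup of means, uniquely iff its diffusion matrix has rank at most one and it has at most one possible jump. Already for the group of order three, the jump term cannot in general be written in terms of a L\'evy measure on $\gmeans(G)$.

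The proof has two steps. First we attach to each mean a canonical probability space with a Hardy subspace, on which the mean is a prediction error. This is an exact form of the approximation theorem in \cite{Roy}, with weak-$*$ Dirichlet algebras \cite{SW} as the model. We prove it directly, because we also need it for maps that are only given on orbits. Related constructions appear in the treatment of divergences in \cite{Roy}, namely limits of shrinking arcs and probability laws on matrix-valued functions. In the second step we divide the probability measure at time $t$ by $t$ and pass to an ultraproduct. Integrals of triple products converge in this limit and give the jump term. Integrals of double products may have a defect, which gives the matrix $a$. The splitting resembles the one used for quantum L\'evy processes \cite{Sch}.

Section~\ref{sec:preliminaries} recalls geometric means, Hunt's theorem and ultraproducts of measure spaces. Section~\ref{sec:semigroups} contains the classification: Hardy systems are introduced in Section~\ref{sec:hardy}; the representation of means is proved in Section~\ref{sec:representation}; the generators are found in Section~\ref{sec:generators}. In Section~\ref{sec:applications} we apply the result to the central limit theorem (Section~\ref{sec:clt}), to lifts of L\'evy processes (Section~\ref{sec:lifts}) and to approximate equivariant transformations (Section~\ref{sec:monotones}).

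\section{Preliminaries}\label{sec:preliminaries}

Hilbert spaces denoted by $\mathcal{H}$ are finite dimensional, and $\pd{\mathcal{H}}$ is the cone of positive definite operators. Representations of compact groups are continuous, unitary and finite dimensional. A \emph{family} on a nonempty compact Hausdorff space $Y$ is a continuous map $\sigma:Y\to\pd{\mathcal{H}}$. Operations on families and inequalities between them are pointwise.

\begin{definition}[{\cite[Definition 3.12]{BV}}]
A \emph{geometric mean} on $Y$ assigns to every family $\sigma:Y\to\pd{\mathcal{H}}$, for every $\mathcal{H}$, an operator $M(\sigma)\in\pd{\mathcal{H}}$, in such a way that
\begin{enumerate}
\item $M(U\sigma U^*)=UM(\sigma)U^*$ for every unitary $U:\mathcal{H}\to\mathcal{H}'$,
\item $M(\sigma\oplus\sigma')=M(\sigma)\oplus M(\sigma')$ and $M(\sigma\otimes\sigma')=M(\sigma)\otimes M(\sigma')$,
\item $M$ is positively homogeneous of degree one, monotone and concave.
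\end{enumerate}
The set of geometric means on $Y$ is denoted by $\gmeans(Y)$.
\end{definition}

We use the following facts from \cite[Section 3.3]{BV}. The set $\gmeans(Y)$ is compact for pointwise convergence. On scalar families $M(\sigma)=\exp\int\ln\sigma\ed\gamma$, where the \emph{weight} $\gamma$ is a Radon probability measure. For every completely positive map $T$,
\begin{equation}\label{eq:cp}
T(\sigma)\le\sigma'\implies T(M(\sigma))\le M(\sigma').
\end{equation}
This is shown there for trace-nonincreasing maps, and homogeneity removes the restriction. In particular, $M(C\sigma C^*)=CM(\sigma)C^*$ for invertible $C$. It is immediate from the axioms that $M$ sends a constant family to its value, and that $M$ is nonexpansive for the Thompson metric: $\lambda^{-1}\sigma\le\sigma'\le\lambda\sigma$ implies the same inequalities for the means.

Let $G$ be a compact group with identity $e$. For $M,N\in\gmeans(G)$ we set
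\begin{equation}
(M*N)(\sigma)=M\big(g\mapsto N(\sigma(g\,\cdot\,))\big).
\end{equation}
This is again a mean \cite[Proposition 3.13]{BV}, and its weight is the convolution of the weights. Given a representation $\pi$ and an operator $A$ on its space, we write $A^\pi(g)=\pi(g)A\pi(g)^*$. Families of the form $\sigma_0^\pi$ are called \emph{orbits}, and we put $M^\pi(\sigma_0)=M(\sigma_0^\pi)$. Unitary equivariance gives $(M*N)^\pi=M^\pi\circ N^\pi$.

\begin{definition}
A \emph{convolution semigroup of means} is a collection $(M_t)_{t\ge0}$ in $\gmeans(G)$ such that $M_{s+t}=M_s*M_t$ and $\lim_{t\to0}M_t(\sigma)=M_0(\sigma)=\sigma(e)$ for every family $\sigma$.
\end{definition}

When $G$ is a compact Lie group of dimension $m\ge0$, we fix a basis $X_1,\dots,X_m$ of left invariant vector fields and smooth real functions $x_1,\dots,x_m$ on $G$ that agree with the exponential coordinates near $e$. We also fix a smooth function $\varphi$ that equals $\sum_jx_j^2$ near $e$ and is positive on $G\setminus\{e\}$.

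\begin{theorem}[Hunt \cite{Hunt}]\label{thm:hunt}
Let $(\gamma_t)_{t\ge0}$ be a weakly continuous convolution semigroup of probability measures on a compact Lie group, with $\gamma_0=\delta_e$. For $f\in C^2(G)$ the limit $Lf=\lim_{t\to0}\frac1t\left(\int f\ed\gamma_t-f(e)\right)$ exists, and
\begin{equation}\label{eq:hunt}
Lf=\sum_jb_jX_jf(e)+\sum_{j,k}c_{jk}X_jX_kf(e)+\int\Big(f-f(e)-\sum_jx_jX_jf(e)\Big)\ed\eta,
\end{equation}
where $b\in\reals^m$, $c$ is a real positive semidefinite matrix, and $\eta$ is a Borel measure on $G\setminus\{e\}$ with $\int\varphi\ed\eta<\infty$. Every such triple $(b,c,\eta)$ occurs, and the semigroup, the functional $L$ and the triple determine each other.
\end{theorem}

Finally, let $(\Omega_n,\nu_n)$ be measure spaces and $\mathcal{U}$ a free ultrafilter on $\mathbb{N}$. A sequence of measurable sets $E_n\subseteq\Omega_n$ determines an \emph{internal} subset of the ultraproduct $\Omega$. The formula $\ulim\nu_n(E_n)$ defines a premeasure on the algebra of internal sets, and its Carath\'eodory extension $\nu$ is the Loeb measure \cite{Loeb}. We call a sequence $f=(f_n)$ of measurable functions \emph{tame} if it is bounded in both $L^2(\nu_n)$ and $L^4(\nu_n)$. Its pointwise limit $f^\circ=\ulim f_n$ is a measurable function on $\Omega$, finite almost everywhere. A linear combination of tame sequences of indicator functions is called \emph{elementary}. Since sets of finite measure can be approximated by internal ones, the limits of elementary sequences are dense in $L^2(\nu)\cap L^4(\nu)$ and in $L^2(\nu)$.

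\begin{lemma}\label{lem:loeb}
Let $f,g,h$ be tame.
\begin{enumerate}
\item $\norm[p]{f^\circ}\le\ulim\norm[p]{f_n}$ for $p=2,3,4$, with equality if $p=3$ or $f$ is elementary.
\item $\int f^\circ g^\circ h^\circ\ed\nu=\ulim\int f_ng_nh_n\ed\nu_n$.
\item If $g$ is elementary, then $\int f^\circ g^\circ\ed\nu=\ulim\int f_ng_n\ed\nu_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\psi$ be continuous with compact support in $\complexes^3\setminus\{0\}$. The functions $\psi(f_n,g_n,h_n)$ are uniformly bounded and vanish outside sets of uniformly bounded measure. Approximating them uniformly by elementary sequences supported on these sets, we get
\begin{equation}\label{eq:psi}
\int\psi(f^\circ,g^\circ,h^\circ)\ed\nu=\ulim\int\psi(f_n,g_n,h_n)\ed\nu_n.
\end{equation}
The inequalities in (i) follow by monotone convergence, and equality for elementary $f$ is the definition of $\nu$. If $\psi$ is any continuous function with $|\psi(z)|\le|z|^3$, then the regions $|z|<\delta$ and $|z|>1/\delta$ contribute $O(\delta)$ to the integrals in \eqref{eq:psi}, uniformly in $n$. So \eqref{eq:psi} holds for such $\psi$, which gives (ii) and the case $p=3$. For (iii) let $h_n$ be the indicator of $\{g_n\neq0\}$.
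\end{proof}

\section{Semigroups of geometric means}\label{sec:semigroups}

\subsection{Hardy systems}\label{sec:hardy}

\begin{definition}\label{def:system}
Consider a measure space $(\Omega,\nu)$, a closed subspace $H\subseteq L^2(\nu)$ with orthogonal projection $P$, and a map $\ell:\Omega\to Y$ such that $f\circ\ell$ is measurable for all $f\in C(Y)$. Let $\overline{H}$ be the space of complex conjugates of the elements of $H$. Suppose that
\begin{enumerate}[label=(H\arabic*)]
\item $\norm[4]{Pf}\le C\norm[4]{f}$ for some constant $C$ and all $f\in L^2\cap L^4$,
\item $uv\in H$ whenever $u,v\in H\cap L^4$.
\end{enumerate}
We call $(\Omega,\nu,H,\ell)$ a \emph{disc system} over $Y$ if $\nu$ is a probability measure and $L^2=H\oplus\complexes\oplus\overline{H}$, and a \emph{half-plane system} if $L^2=H\oplus\overline{H}$. The sums are orthogonal.
\end{definition}

The basic examples are the circle with the Hardy functions that vanish at the origin, and the real line with the Hardy space of the upper half-plane, together with any Borel map $\ell$. We allow the trivial half-plane system $\nu=0$.

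In a disc system the constant in (H1) is universal, by the argument of M.~Riesz. For $u\in H\cap L^4$ we have $u^2\in H\perp\overline{H}$, so $\int u^4\ed\nu=0$. Taking real parts gives
\begin{equation}\label{eq:riesz}
\norm[4]{u}^4=8\int(\re u)^2(\im u)^2\ed\nu\le8\norm[4]{\re u}^2\norm[4]{u}^2.
\end{equation}
For real $f$ we have $2\re Pf=f-\int f\ed\nu$. Hence $P$ has norm at most $2\sqrt8<6$ on $L^4$, and by interpolation also on $L^3$.

We let $P$ act entrywise on operator-valued functions, and also read statements such as $h\in H$ entrywise. Let $W:\Omega\to\pd{\mathcal{H}}$ be measurable with $\lambda^{-1}I\le W\le\lambda I$. The Toeplitz operator $\toep_Wh=P(Wh)$ on $H\otimes\mathcal{B}(\mathcal{H})$ is self-adjoint for the Hilbert--Schmidt inner product, with spectrum in $[\lambda^{-1},\lambda]$. If $A=W-I\in L^2$, we define
\begin{equation}\label{eq:factor}
h_W=-\toep_W^{-1}PA,\qquad F_W=I+h_W,\qquad E(W)=-\int Ah_W\ed\nu.
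\end{equation}
Thus $F_W$ is the unique function with
\begin{equation}\label{eq:characterization}
F_W-I\in H\qquad\text{and}\qquad WF_W-I\perp H.
\end{equation}
The second condition gives $E(W)=\int h_W^*Wh_W\ed\nu\ge0$. Up to this point we have only used that $H$ is a closed subspace.

In a disc system we define the \emph{prediction error}
\begin{equation}\label{eq:S}
S(W)=\int W\ed\nu-E(W)=\int WF_W\ed\nu=\min_{h\in H}\int(I+h)^*W(I+h)\ed\nu.
\end{equation}
The minimum is attained in the semidefinite order, since by \eqref{eq:characterization} the last integral equals $S(W)+\int(h-h_W)^*W(h-h_W)\ed\nu$.

\begin{lemma}\label{lem:product}
Let $W=I+A$ and $W'=I+A'$ be as above.
\begin{enumerate}
\item In a disc system, $S(W\otimes W')=S(W)\otimes S(W')$, and $F_W^*WF_W=S(W)$ almost everywhere.
\item In a half-plane system, $E(W\otimes W')=E(W)\otimes I+I\otimes E(W')+\int A\otimes A'\ed\nu$.
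\end{enumerate}
\end{lemma}
\begin{proof}
Replace $A,A'$ with $sA,sA'$. By \eqref{eq:factor}, both sides of each identity are real analytic functions of $s\in[0,1]$, with values in the operators or in $L^1$. It is therefore enough to treat small $s$, and we absorb $s$ into $A,A'$. By (H1) the Neumann series for $h=h_W$ and $h'=h_{W'}$ then converge in $L^4$. Put $F=I+h$ and $k=WF-I$, and define $F',k'$ in the same way.

By (H2) we have $F\otimes F'-I\in H$. The space $H^\perp$ is $\complexes\oplus\overline{H}$ or $\overline{H}$, so it also contains the product of any two of its elements that lie in $L^4$. Hence $WF\otimes W'F'-I\perp H$, and \eqref{eq:characterization} shows that $F_{W\otimes W'}=F\otimes F'$.

(i): We have $WF\in S(W)+\overline{H}$, and similarly for $W'$. Integrating $WF\otimes W'F'$ gives the first claim. The function $F^*WF-S(W)$ is in $\overline{H}$ and is self-adjoint, so its entries are in $H\cap\overline{H}=\{0\}$.

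(ii): Pointwise, $Ah=k-A-h$. Write $A'',h'',k''$ for the functions that belong to $W\otimes W'$. Then $A''=A\otimes I+I\otimes A'+A\otimes A'$, and $h''$ and $k''$ have the same form. Therefore
\begin{equation}
A''h''=Ah\otimes I+I\otimes A'h'+k\otimes k'-A\otimes A'-h\otimes h'.
\end{equation}
The integrals of $k\otimes k'$ and $h\otimes h'$ vanish because $H\perp\overline{H}$.
\end{proof}

\begin{proposition}\label{prop:systemmean}
For every disc system over $Y$, the formula $M(\sigma)=S(\sigma\circ\ell)$ defines an element of $\gmeans(Y)$. Its weight $\gamma$ is the distribution of $\ell$, and $M(\sigma)\le\int\sigma\ed\gamma$.
\end{proposition}
\begin{proof}
By \eqref{eq:S}, $M$ is a minimum of positive linear maps, so it is homogeneous, monotone and concave. Since $M(I)=I$, its values are positive definite. Unitary equivariance and additivity follow from \eqref{eq:characterization}, and multiplicativity from Lemma~\ref{lem:product}. The remaining claims hold because $E(I+\epsilon A)=O(\epsilon^2)$ and $E\ge0$.
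\end{proof}

\subsection{Representation of means}\label{sec:representation}

We prove the converse of Proposition~\ref{prop:systemmean}. At the same time we characterize the means on a compact group by the two properties that make them useful for equivariant relative submajorization.

\begin{definition}\label{def:rule}
An \emph{admissible rule} for a compact group $G$ consists of a map $\Phi^\pi:\pd{\mathcal{H}}\to\pd{\mathcal{H}}$ for every representation $\pi:G\to U(\mathcal{H})$, such that
\begin{enumerate}[label=(R\arabic*)]
\item $\Phi^{\pi\otimes\pi'}(\sigma_0\otimes\sigma_0')=\Phi^\pi(\sigma_0)\otimes\Phi^{\pi'}(\sigma_0')$,
\item if $T$ is completely positive and equivariant, and $T(\sigma_0)\le\sigma_0'$, then $T(\Phi^\pi(\sigma_0))\le\Phi^{\pi'}(\sigma_0')$.
\end{enumerate}
\end{definition}

By \eqref{eq:cp}, every $M\in\gmeans(G)$ gives an admissible rule $(M^\pi)_\pi$. To treat means and rules together, we regard a pair $(\pi,\sigma_0)$ as the family $\sigma=\sigma_0^\pi$ with $\pi$ remembered, and write $M(\sigma)$ for $\Phi^\pi(\sigma_0)$. For pairs, unitary equivariance refers to unitary intertwiners.

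\begin{lemma}\label{lem:max}
Both means and admissible rules are unitary equivariant, respect direct sums and tensor products, and satisfy
\begin{equation}\label{eq:max}
\Tr BM(\sigma)\le\max_y\Tr B\sigma(y)\qquad\text{for all }B\ge0.
\end{equation}
\end{lemma}
\begin{proof}
We may assume $B\neq0$. Let $r>0$ be the right hand side of \eqref{eq:max}. For a mean, apply \eqref{eq:cp} with $T(A)=\Tr BA$ and $\sigma'=r$.

For a rule, (R2) applied to conjugation by an invertible intertwiner and by its inverse gives unitary equivariance and homogeneity. Conjugation by $I\oplus(-I)$ shows that the image of a direct sum is block diagonal. The blocks are identified by applying (R2) to the inclusions of the summands and the compressions to them. By (R1), the number $1$ on the trivial representation is fixed. The maps $z\mapsto zI$ and $\Tr$ then give $\Phi^\pi(I)\ge I$ and $\Tr\Phi^\pi(I)\le\Tr I$, so $\Phi^\pi(I)=I$.

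Let $V\subseteq L^2(G)$ be a finite dimensional subrepresentation of the left regular representation. Define $T(A)$ as the compression to $V$ of multiplication by $g\mapsto\Tr B^\pi(g)A$. This map is completely positive and equivariant, and $T(\sigma_0)\le rI$. Hence $T(\Phi^\pi(\sigma_0))\le rI$. The union of the spaces $V$ is dense by the Peter--Weyl theorem, so $\Tr B^\pi(g)\Phi^\pi(\sigma_0)\le r$ for all $g$. Take $g=e$.
\end{proof}

\begin{proposition}\label{prop:construction}
Suppose that $M$ assigns a positive definite operator on the same space either to every family on $Y$, or to every pair $(\pi,\sigma_0)$ for a compact group $Y=G$. If $M$ has the properties listed in Lemma~\ref{lem:max}, then there is a disc system over $Y$ with $M(\sigma)=S(\sigma\circ\ell)$ on the domain of $M$.
\end{proposition}
\begin{proof}
Let $\mathcal{C}$ be the set of families, respectively pairs, on the spaces $\complexes^d$. By a $*$-representation of $\prod_{j=1}^rGL_{d_j}(\complexes)$ we mean a rational representation $R$ with $R(Z^*)=R(Z)^*$. For $\sigma_1,\dots,\sigma_r\in\mathcal{C}$ we have
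\begin{equation}\label{eq:rational}
M(R(\sigma_1,\dots,\sigma_r))=R(M(\sigma_1),\dots,M(\sigma_r)).
\end{equation}
Indeed, this holds for tensor products of the defining representations. It passes to their orthogonal summands, such as the determinants, and by multiplicativity to the inverse determinants. Up to unitary equivalence, every $*$-representation is a direct sum of tensor products of these.

\emph{The space.} Consider the compact space
\begin{equation}\label{eq:omega}
\Omega=\left\{\big(y,(F_\sigma)_{\sigma\in\mathcal{C}}\big)\,\middle|\,y\in Y,\ F_\sigma^*\sigma(y)F_\sigma=M(\sigma)\text{ for all }\sigma\in\mathcal{C}\right\}
\end{equation}
with its Baire $\sigma$-algebra, and let $\ell$ be the first coordinate. The fibre over $y$ is parametrized by independent unitaries $U_\sigma$ via $F_\sigma=\sigma(y)^{-1/2}U_\sigma M(\sigma)^{1/2}$. Let $p$ be a polynomial in the entries of finitely many $F_\sigma$ and $F_\sigma^{-1}$, and let $p(I)$ be its value when all these matrices are set to the identity. We claim that
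\begin{equation}\label{eq:hull}
|p(I)|\le\max_\Omega|p|.
\end{equation}

Write $\sigma=(\sigma_1,\dots,\sigma_r)$ for the tuple of indices involved and $M_0$ for the tuple of the $M(\sigma_j)$. The function $q(Z)=p(ZM_0^{1/2})$ is regular on $\prod_jGL_{d_j}(\complexes)$. It is therefore a finite sum $\sum_\lambda\Tr B_\lambda R_\lambda(Z)$ over inequivalent irreducible $*$-representations. For positive definite $Z$, Schur orthogonality on $\prod_jU(d_j)$ gives
\begin{equation}
\int|q(Z^{-1/2}U)|^2\ed U=\sum_\lambda\frac{\Tr B_\lambda^*B_\lambda R_\lambda(Z^{-1})}{\dim R_\lambda}=\Tr BR(Z),
\end{equation}
where $R(Z)=\bigoplus_\lambda R_\lambda(Z^{-1})^{\mathsf T}$ is a $*$-representation and $B\ge0$. By \eqref{eq:rational} and \eqref{eq:max},
\begin{equation}
\int|q(M_0^{-1/2}U)|^2\ed U\le\max_y\int|q(\sigma(y)^{-1/2}U)|^2\ed U\le\max_\Omega|p|^2.
\end{equation}
Apply this to $p^n$, take $2n$-th roots and let $n\to\infty$. The left hand side tends to $\max_U|q(M_0^{-1/2}U)|\ge|p(I)|$, which proves \eqref{eq:hull}.

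\emph{The measure.} Let $\alg\subseteq C(\Omega)$ be the algebra of these polynomials. By \eqref{eq:hull}, $p\mapsto p(I)$ is a well-defined unital functional of norm one on $\alg$. By the Hahn--Banach and Riesz theorems there is a probability measure $\nu$ on $\Omega$ with
\begin{equation}\label{eq:representing}
\int p\ed\nu=p(I)\qquad\text{for all }p\in\alg.
\end{equation}
Fix any such $\nu$, and let $H$ be the closure of $\alg_0=\{p\in\alg\mid p(I)=0\}$ in $L^2(\nu)$. By \eqref{eq:representing} the spaces $H$, $\complexes$ and $\overline{H}$ are mutually orthogonal. We have
\begin{equation}\label{eq:antianalytic}
F_\sigma-I\in\alg_0,\qquad(\sigma\circ\ell)F_\sigma=(F_\sigma^{-1})^*M(\sigma)\in M(\sigma)+\overline{\alg_0},
\end{equation}
where the bar again denotes conjugation. By \eqref{eq:characterization}, the coordinate $F_\sigma$ is almost everywhere equal to $F_W$ with $W=\sigma\circ\ell$. This has two consequences. First, $F_\sigma$ depends continuously on $\sigma$ in $L^2$ by \eqref{eq:factor}, and then also in $L^4$, because \eqref{eq:omega} and \eqref{eq:max} bound it locally uniformly. Second, $R(F_{\sigma_1},\dots,F_{\sigma_r})$ satisfies \eqref{eq:characterization} for the family $R(\sigma_1,\dots,\sigma_r)$, so it equals the corresponding coordinate almost everywhere. Up to null sets, $\alg$ is thus the linear span of the entries of the $F_\sigma$.

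\emph{Density.} We show that $\alg+\overline{\alg}$ is dense in $L^4(\nu)$. The functions $(f\circ\ell)p$ with $f\in C(Y)$ and $p\in\alg$ span an algebra that separates the points of $\Omega$ and, by \eqref{eq:omega}, is closed under conjugation. By the Stone--Weierstrass theorem it suffices to approximate the entries of $(f\circ\ell)F_\sigma$ for $f$ in a set with dense span in $C(Y)$.

Let $v:Y\to\complexes^k$ be continuous. In the case of pairs take $v(g)=\pi'(g)w$ with a representation $\pi'$ and a vector $w$. In both cases the components of such maps have dense span. For small $\epsilon$ the family
\begin{equation}
\tau_\epsilon=\begin{bmatrix}\sigma&\epsilon I\otimes v^*\\ \epsilon I\otimes v&I\end{bmatrix}
\end{equation}
belongs to $\mathcal{C}$; in the case of pairs it is an orbit for $\pi\oplus(\pi\otimes\pi')$. Let $F_{11}$ and $F_{21}$ be the blocks in the first column of $F_{\tau_\epsilon}$. By \eqref{eq:antianalytic}, $\epsilon F_{11}\otimes(v\circ\ell)+F_{21}\in\overline{\alg}$. Hence $F_{11}\otimes(v\circ\ell)\in\alg+\overline{\alg}$ for $\epsilon\ne0$. As $\epsilon\to0$ we have $F_{\tau_\epsilon}\to F_\sigma\oplus I$ in $L^4$, and the density follows.

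In particular, $L^2=H\oplus\complexes\oplus\overline{H}$. The estimate \eqref{eq:riesz} holds for $u\in\alg_0$, so $P$ is bounded in the $L^4$ norm on $\alg+\overline{\alg}$, and (H1) follows by density. Therefore $\alg_0=P(\alg+\overline{\alg})$ is dense in $H\cap L^4$ for the $L^4$ norm, which implies (H2). Finally, integrating \eqref{eq:antianalytic} gives $S(\sigma\circ\ell)=M(\sigma)$.
\end{proof}

The next lemma will be applied both to means and to their generators. Let $\mathcal{F}$ be $C(G)$, or $C^2(G)$ if $G$ is a Lie group. We call an operator-valued map $\Psi$ on the families with entries in $\mathcal{F}$ \emph{expandable} if $s\mapsto\Psi(I+sA)$ is real analytic wherever $I+sA$ is positive definite, and for $A=\sum_jf_jB_j$ its $k$-th Taylor coefficient at $0$ is
\begin{equation}\label{eq:expansion}
\sum_{j_1,\dots,j_k}\psi_k(f_{j_1},\dots,f_{j_k})B_{j_1}\cdots B_{j_k}.
\end{equation}
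Here the $\psi_k$ are continuous multilinear forms on $\mathcal{F}$ that depend only on $\Psi$. The mean of a disc system is expandable, as one sees from the Neumann series of $\toep_W^{-1}$.

\begin{lemma}\label{lem:orbits}
Two expandable maps that agree on orbits are equal.
\end{lemma}
\begin{proof}
By analyticity it is enough to recover the forms $\psi_k$ from orbits. Let $v_j(g)=\pi_j(g)w_j$ for $j=1,\dots,k$, and let $\mathcal{H}_j$ be the space of $\pi_1\otimes\dots\otimes\pi_j$, with $\mathcal{H}_0=\complexes$. On $\mathcal{H}_0\oplus\dots\oplus\mathcal{H}_k$ let $A$ have the blocks $A_{j,j-1}=I\otimes v_j$ and $A_{j-1,j}=I\otimes v_j^*$, and zeros elsewhere. Then $I+sA$ is an orbit for small $s$. The $(k,0)$ block of \eqref{eq:expansion} is the vector with components $\psi_k(v_{k,i_k},\dots,v_{1,i_1})$. These values determine $\psi_k$, because matrix coefficients have dense span in $\mathcal{F}$.
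\end{proof}

\begin{theorem}\label{thm:representation}
\leavevmode
\begin{enumerate}
\item Every $M\in\gmeans(Y)$ is the mean of a disc system $(\Omega,\nu,H,\ell)$. This system can be chosen to be a factor of every disc system $(\Omega',\nu',H',\ell')$ with mean $M$: there is a measure preserving map $\phi:\Omega'\to\Omega$ with $\ell\circ\phi=\ell'$ and $P'(f\circ\phi)=(Pf)\circ\phi$.
\item For a compact group $G$, the map $M\mapsto(M^\pi)_\pi$ is a bijection from $\gmeans(G)$ to the set of admissible rules.
\item Under this bijection, convolution semigroups of means correspond to collections of admissible rules with $\Phi^\pi_{s+t}=\Phi^\pi_s\circ\Phi^\pi_t$ and $\lim_{t\to0}\Phi_t^\pi(\sigma_0)=\Phi_0^\pi(\sigma_0)=\sigma_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): Take the system from Proposition~\ref{prop:construction}. Given another one, let $F'_\sigma$ be its function \eqref{eq:factor} for $W=\sigma\circ\ell'$. By Lemma~\ref{lem:product}, after changing each $F'_\sigma$ on a null set, $\phi=(\ell',(F_\sigma')_\sigma)$ maps into \eqref{eq:omega}. Both $F'_\sigma$ and its inverse $M(\sigma)^{-1}(WF'_\sigma)^*$ are bounded and lie in $I+H'$. By (H2), $p\circ\phi\in p(I)+H'$ for all $p\in\alg$. Hence the image $\tilde\nu$ of $\nu'$ satisfies \eqref{eq:representing}, and so does $(\nu+\tilde\nu)/2$. The density of $\alg+\overline{\alg}$ was proved for every measure satisfying \eqref{eq:representing}, so this space is dense in $L^4(\nu+\tilde\nu)$. Since $\nu$ and $\tilde\nu$ agree on it, they are equal. Composition with $\phi$ maps $H,\complexes,\overline{H}$ into $H',\complexes,\overline{H'}$, so it intertwines the projections.

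(ii): Surjectivity follows from Lemma~\ref{lem:max} and Propositions~\ref{prop:construction} and~\ref{prop:systemmean}. Injectivity follows from (i) and Lemma~\ref{lem:orbits}.

(iii): It remains to show that continuity at $t=0$ on orbits implies it on all families. Let $\gamma_t$ be the weight of $M_t$. The operator $\int\sigma_0^\pi\ed\gamma_t-M_t^\pi(\sigma_0)$ is positive and its trace tends to zero, so $\int\sigma_0^\pi\ed\gamma_t\to\sigma_0$. Every matrix coefficient of $\pi$ is a combination of entries of orbits for $\pi\oplus1$, so $\gamma_t\to\delta_e$ weakly. For any family there is a continuous $\theta\ge1$ with $\theta(e)=1$ and $\theta^{-1}\sigma(e)\le\sigma\le\theta\sigma(e)$. Then $M_t(\theta)^{-1}\sigma(e)\le M_t(\sigma)\le M_t(\theta)\sigma(e)$, and $M_t(\theta)\to1$.
\end{proof}

\subsection{Generators}\label{sec:generators}

From now on $G$ is a compact Lie group.

\begin{definition}\label{def:triple}
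A \emph{L\'evy triple} consists of a vector $b\in\reals^m$, a complex positive semidefinite $m\times m$ matrix $a$, and a half-plane system over $G$ with $\int\varphi\circ\ell\ed\nu<\infty$. It \emph{lies over} the classical triple $(b,c,\eta)$, where $c_{jk}=\re a_{jk}$ and $\eta$ is the restriction of $\ell_*\nu$ to $G\setminus\{e\}$. Its \emph{generator} is defined on $C^2$ families by
\begin{equation}\label{eq:generator}
\gen(\sigma)=L\sigma-\sum_{j,k}a_{jk}\,X_j\sigma(e)\,\sigma(e)^{-1}X_k\sigma(e)-\jump(\sigma),
\end{equation}
where $L$ is \eqref{eq:hunt} applied entrywise, and
\begin{equation}\label{eq:jump}
\jump(\sigma)=\int\Delta\,\toep_{\sigma\circ\ell}^{-1}P\Delta\ed\nu,\qquad\Delta=\sigma\circ\ell-\sigma(e).
\end{equation}
\end{definition}

The function $\Delta$ is in $L^2$ because $\norm{\sigma-\sigma(e)}^2=O(\varphi)$. When $\sigma(e)=I$, we have $\jump(\sigma)=E(\sigma\circ\ell)$.

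\begin{lemma}\label{lem:generator}
A generator is expandable, respects direct sums and congruences $\sigma\mapsto C\sigma C^*$, and satisfies $\gen(\sigma)\le L\sigma$ and
\begin{equation}\label{eq:leibniz}
\gen(\sigma\otimes\sigma')=\gen(\sigma)\otimes\sigma'(e)+\sigma(e)\otimes\gen(\sigma').
\end{equation}
It determines $b$, $a$, $\eta$ and $\jump$.
\end{lemma}
\begin{proof}
Expandability follows from the Neumann series of the two inverses. Each term in \eqref{eq:generator} respects direct sums and congruences, so we may assume that $\sigma(e)$ and $\sigma'(e)$ are identities. Both subtracted terms are positive semidefinite, whence $\gen(\sigma)\le L\sigma$. By \eqref{eq:hunt},
\begin{multline}
L(\sigma\otimes\sigma')-L\sigma\otimes I-I\otimes L\sigma'\\
=2\sum_{j,k}c_{jk}X_j\sigma(e)\otimes X_k\sigma'(e)+\int(\sigma-I)\otimes(\sigma'-I)\ed\eta.
\end{multline}
The first term on the right equals the cross terms of the middle sum in \eqref{eq:generator}, because $a_{jk}+a_{kj}=2c_{jk}$. The second is the cross term of $\jump$, by Lemma~\ref{lem:product}(ii). This proves \eqref{eq:leibniz}.

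The linear form in the expansion of $\gen$ is $L$, which determines $b$ and $\eta$. On functions vanishing at $e$, the bilinear form is
\begin{equation}\label{eq:bilinear}
\psi_2(f,f')=-\sum_{j,k}a_{jk}X_jf(e)X_kf'(e)-\int(f\circ\ell)\,P(f'\circ\ell)\ed\nu.
\end{equation}
Take $f=\chi x_j$ and $f'=\chi x_k$, where $0\le\chi\le1$ is smooth and equal to $1$ near $e$. As the support of $\chi$ shrinks to $e$, both functions tend to zero in $L^2(\eta)$, so $\psi_2(f,f')\to-a_{jk}$. Thus $a$ is determined, and so is $\jump$.
\end{proof}

\begin{proposition}\label{prop:flow}
For every generator $\gen$, the equations $\dot\sigma_t=\gen(\sigma_t^\pi)$ on $\pd{\mathcal{H}}$ have unique solutions for all $t\ge0$. There is a unique convolution semigroup of means with $M_t^\pi(\sigma_0)=\sigma_t$ for all $\pi$ and $\sigma_0$.
\end{proposition}
\begin{proof}
The right hand side is real analytic in $\sigma_t$, so local solutions exist and are unique. By Lemma~\ref{lem:generator}, direct sums and tensor products of solutions are solutions. So are their conjugates by unitary intertwiners, and the blocks of a solution that is block diagonal for a decomposition of $\pi$. In particular $\det\sigma_t$, a block of a tensor power, solves the equation for $\det\pi$. Orbits in dimension one are constant and $\gen$ vanishes on constants, so $\det\sigma_t=\det\sigma_0$.

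Let $(\gamma_t)$ be the classical semigroup with functional $L$. The maps $\Lambda_t(A)=\int A^\pi\ed\gamma_t$ form a semigroup of positive unital linear maps with generator $A\mapsto L(A^\pi)$. Hence
\begin{equation}
\frac{\ed}{\ed s}\Lambda_{t-s}(\sigma_s)=\Lambda_{t-s}\big(\gen(\sigma_s^\pi)-L(\sigma_s^\pi)\big)\le0,
\end{equation}
which gives
\begin{equation}\label{eq:comparison}
\sigma_t\le\int\sigma_0^\pi\ed\gamma_t\le\norm{\sigma_0}I.
\end{equation}
Together with the constant determinant, this confines $\sigma_t$ to a compact subset of $\pd{\mathcal{H}}$. The solution therefore exists for all $t\ge0$. The first inequality in \eqref{eq:comparison} also implies \eqref{eq:max} for the map $(\pi,\sigma_0)\mapsto\sigma_t$. By Propositions~\ref{prop:construction} and~\ref{prop:systemmean}, this map comes from a mean $M_t$. The remaining claims follow from Theorem~\ref{thm:representation}.
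\end{proof}

We say that this semigroup is generated by $\gen$. The next proposition shows that no other infinitesimal behaviour is possible.

\begin{proposition}\label{prop:limit}
Let $N_n\in\gmeans(G)$ have weights $\beta_n$, and let $r_n\to\infty$. Suppose that $r_n\left(\int f\ed\beta_n-f(e)\right)\to Lf$ for all $f\in C^2(G)$, where $L$ is given by \eqref{eq:hunt}. For every free ultrafilter $\mathcal{U}$ there is a L\'evy triple lying over $(b,c,\eta)$ such that
\begin{equation}\label{eq:ultralimit}
\ulim r_n\big(N_n(\sigma)-\sigma(e)\big)=\gen(\sigma)
\end{equation}
for every $C^2$ family. If $(M_t)$ is the semigroup generated by $\gen$, then $\ulim N_n^{*\lfloor r_nt\rfloor}=M_t$ pointwise, for every $t\ge0$.
\end{proposition}
\begin{proof}
Represent $N_n$ by a disc system $(\Omega_n,\mu_n,H_n,\ell_n)$ and put $\nu_n=r_n\mu_n$. For the rescaled measures the $P_n$ are still orthogonal projections, with norm at most $6$ on $L^3$ and $L^4$. They therefore preserve tameness. Let $(\Omega,\nu)$ be the Loeb space of the $(\Omega_n,\nu_n)$, and let $\ell=\ulim\ell_n$, the limit being taken in $G$.

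\emph{The half-plane system.} For elementary $g$ set $Pg^\circ=(P_ng_n)^\circ$. By Lemma~\ref{lem:loeb}(i), this is well defined and bounded in the $L^2$, $L^3$ and $L^4$ norms, and by (iii) it is symmetric. It extends to a self-adjoint operator on $L^2(\nu)$ that satisfies (H1). If $f$ is tame and $g$ is elementary, then
\begin{equation}
\norm[3]{(P_nf_n)^\circ-Pg^\circ}=\ulim\norm[3]{P_n(f_n-g_n)}\le6\norm[3]{f^\circ-g^\circ}.
\end{equation}
Letting $g^\circ\to f^\circ$ in $L^2\cap L^4$, we obtain
\begin{equation}\label{eq:commute}
(P_nf_n)^\circ=Pf^\circ\qquad\text{for every tame }f.
\end{equation}
It follows that $P^2=P$. Let $H$ be the range of $P$. In the decomposition
\begin{equation}\label{eq:decomposition}
f_n=P_nf_n+\overline{P_n\overline{f_n}}+\int f_n\ed\mu_n
\end{equation}
the last term is $O(r_n^{-1/2})$ when $f$ is tame. So the projections onto $H$ and $\overline{H}$ add up to the identity, that is, $L^2(\nu)=H\oplus\overline{H}$.

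The product of three elements of $H_n\cap L^4$ has integral zero. By Lemma~\ref{lem:loeb}(ii), so does the product of three functions of the form $Pf^\circ$ with $f$ elementary. By continuity on $L^4\times L^4\times L^2$, we get $\int uvw\ed\nu=0$ for all $u,v\in H\cap L^4$ and $w\in H$. This says that $uv\perp\overline{H}$, which is (H2).

We abbreviate $f\circ\ell_n$ by $f$ when $f$ is a function on $G$. Since $\int\varphi\ed\nu_n\to L\varphi$, every continuous function that is $O(\sqrt\varphi)$ gives a tame sequence, with limit $f\circ\ell$. If $f\in C^2(G)$ vanishes near $e$, then Lemma~\ref{lem:loeb}(iii), with $g_n$ the indicator of $\{f\circ\ell_n\ne0\}$, gives $\int f\circ\ell\ed\nu=Lf=\int f\ed\eta$. Thus $\ell_*\nu=\eta$ on $G\setminus\{e\}$.

\emph{The covariance.} By Lemma~\ref{lem:loeb}(i), the Hermitian form
\begin{equation}
\Gamma(f,g)=\ulim\int\overline{f_n}g_n\ed\nu_n-\int\overline{f^\circ}g^\circ\ed\nu
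\end{equation}
on tame sequences is positive semidefinite. Write $\mathbf{P}f=(P_nf_n)_n$ and define $a_{jk}=\Gamma(\mathbf{P}x_j,\mathbf{P}x_k)$. For $f_n=x_j$ the last term of \eqref{eq:decomposition} is $O(1/r_n)$, so its norm in $L^2(\nu_n)$ tends to zero. Orthogonality in \eqref{eq:decomposition} and in $H\oplus\overline{H}$ then gives
\begin{equation}
2\re a_{jk}=\Gamma(x_j,x_k)=L(x_jx_k)-\int x_jx_k\ed\eta=2c_{jk}.
\end{equation}
We have constructed a L\'evy triple lying over $(b,c,\eta)$.

Let $f\in C^2(G)$ with $f(e)=0$. The remainder $q=f-\sum_jX_jf(e)x_j$ is $O(\varphi)$. It is the product of the two tame sequences $\sqrt\varphi$ and $q/\sqrt\varphi$, the latter set to zero at $e$. By Lemma~\ref{lem:loeb}(ii), $\Gamma(q,g)=0$ for all tame $g$. Using \eqref{eq:commute} we find $\Gamma(\mathbf{P}q,\mathbf{P}q)=\Gamma(q,\mathbf{P}q)=0$. For two such functions $f,f'$, the Cauchy--Schwarz inequality now gives
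\begin{equation}\label{eq:defect}
\Gamma(\mathbf{P}f,\mathbf{P}f')=\sum_{j,k}a_{jk}\overline{X_jf(e)}X_kf'(e).
\end{equation}

\emph{The generator.} By congruence invariance it is enough to prove \eqref{eq:ultralimit} when $\sigma(e)=I$. Put $A_n=\sigma\circ\ell_n-I$, $u_n=P_nA_n$ and $\toep_n=\toep_{\sigma\circ\ell_n}$. By \eqref{eq:S},
\begin{equation}
r_n(N_n(\sigma)-I)=r_n\int(\sigma-I)\ed\beta_n-\int u_n^*\,\toep_n^{-1}u_n\ed\nu_n.
\end{equation}
The first term tends to $L\sigma$. The spectra of all $\toep_n$ and of $\toep_{\sigma\circ\ell}$ lie in one interval $[\lambda^{-1},\lambda]$. On this interval $1/x$ is a uniform limit of polynomials in $x-1$ with constant term $1$. Since the $u_n$ are bounded in $L^2(\nu_n)$, it suffices to find the limit of $\int u_n^*(\toep_n-1)^pu_n\ed\nu_n$ for each $p\ge0$.

For $p\ge1$ this integral equals $\int u_n^*A_n(\toep_n-1)^{p-1}u_n\ed\nu_n$. Its entries are sums of integrals of triple products of tame sequences. By Lemma~\ref{lem:loeb}(ii) and \eqref{eq:commute}, it converges along $\mathcal{U}$ to the same expression in the half-plane system. For $p=0$, by \eqref{eq:defect}, the limit exceeds the corresponding expression by $\sum_{j,k}a_{jk}X_j\sigma(e)X_k\sigma(e)$. This proves \eqref{eq:ultralimit}.

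\emph{The iterates.} The maps $V_n=r_n(N_n^\pi-\mathrm{id})$ are concave on $\pd{\mathcal{H}}$ and converge pointwise along $\mathcal{U}$ to $V(\sigma_0)=\gen(\sigma_0^\pi)$. Pointwise convergence of concave functions on an open convex set in finite dimensions is locally uniform, and we apply this to $\langle w,V_n(\cdot)w\rangle$ for vectors $w$. The iterates of $N_n^\pi=\mathrm{id}+V_n/r_n$ are therefore an Euler scheme for the smooth vector field $V$, with step size $1/r_n$ and error $o(1/r_n)$ per step in a compact neighbourhood of the trajectory on $[0,t]$. By the discrete Gr\"onwall inequality, $(N_n^\pi)^{\lfloor r_nt\rfloor}(\sigma_0)\to M_t^\pi(\sigma_0)$ along $\mathcal{U}$. The limit of $N_n^{*\lfloor r_nt\rfloor}$ along $\mathcal{U}$ exists because $\gmeans(G)$ is compact. It agrees with $M_t$ on orbits, so it equals $M_t$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $G$ be a compact Lie group. For every convolution semigroup $(M_t)$ in $\gmeans(G)$ there is a L\'evy triple whose generator \eqref{eq:generator} satisfies
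\begin{equation}\label{eq:main}
\lim_{t\to0}\frac{M_t(\sigma)-\sigma(e)}{t}=\gen(\sigma)
\end{equation}
for every $C^2$ family $\sigma$. Conversely, for every L\'evy triple exactly one convolution semigroup satisfies \eqref{eq:main}. The semigroup determines $b$, $a$, $\eta$ and $\jump$. Its weights form the classical semigroup with triple $(b,\re a,\eta)$, and $\sigma_t=M_t^\pi(\sigma_0)$ solves $\dot\sigma_t=\gen(\sigma_t^\pi)$.
\end{theorem}
\begin{proof}
The weights of $(M_t)$ satisfy the assumptions of Theorem~\ref{thm:hunt}. For any positive sequence $t_n\to0$ and any free ultrafilter, we can therefore apply Proposition~\ref{prop:limit} with $N_n=M_{t_n}$ and $r_n=1/t_n$. This gives a L\'evy triple over the classical triple of the weights. The iterates are $M_{t_n\lfloor t/t_n\rfloor}$. The path $t\mapsto M_t^\pi(\sigma_0)$ is continuous, by the semigroup law and nonexpansiveness. So $(M_t)$ agrees on orbits with the semigroup generated by $\gen$, and the two are equal. It follows that $\gen$ is independent of the sequence and the ultrafilter on orbits, and by Lemma~\ref{lem:orbits} on all $C^2$ families. Hence \eqref{eq:ultralimit} implies \eqref{eq:main}.

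We have also shown that a semigroup satisfying \eqref{eq:main} is the one generated by $\gen$, which gives uniqueness in the converse. For existence, apply the first part to the semigroup from Proposition~\ref{prop:flow}. The resulting generator agrees with the given one on orbits, hence everywhere. The remaining claims follow from Lemma~\ref{lem:generator} and Proposition~\ref{prop:flow}.
\end{proof}

By Theorem~\ref{thm:representation}(iii), this also classifies the continuous semigroups of admissible rules. We leave two questions open:
\begin{itemize}
\item The semigroup determines $\jump$, but different half-plane systems can give the same $\jump$. Is there a canonical choice, as in Theorem~\ref{thm:representation}(i)?
\item Families of means from a compact manifold to itself can also be composed \cite{BV}. Which position-dependent L\'evy triples generate semigroups of such families?
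\end{itemize}

\section{Applications}\label{sec:applications}

\subsection{Heat flows and the central limit theorem}\label{sec:clt}

A convolution semigroup acts on arbitrary families by $\sigma_t(g)=M_t(\sigma(g\,\cdot\,))$. We call it a \emph{diffusion} if $\eta=0$, in which case $\jump=0$.

\begin{proposition}
If $\sigma$ is smooth, then $\sigma_t$ is smooth and $\partial_t\sigma_t(g)=\gen(\sigma_t(g\,\cdot\,))$. For a diffusion this is
\begin{equation}\label{eq:pde}
\partial_t\sigma=\sum_jb_jX_j\sigma+\sum_{j,k}(\re a_{jk})X_jX_k\sigma-\sum_{j,k}a_{jk}(X_j\sigma)\sigma^{-1}(X_k\sigma).
\end{equation}
\end{proposition}
\begin{proof}
By \eqref{eq:factor} and \eqref{eq:S}, a mean is a smooth function of the family in the uniform norm. On families with $\lambda^{-1}I\le\sigma\le\lambda I$, its derivatives have bounds that do not depend on the mean. The map $g\mapsto\sigma(g\,\cdot\,)$ is smooth, so $(\sigma_t)$ is bounded in every $C^k$. Nonexpansiveness and the compactness of the set of translates of $\sigma$ show that $t\mapsto\sigma_t$ is continuous in the uniform norm, hence also in $C^2$. Since $\sigma_{t+s}(g)=M_s(\sigma_t(g\,\cdot\,))$, Theorem~\ref{thm:main} gives the right derivative in $t$. It is continuous, so it is a two-sided derivative.
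\end{proof}

For $b=0$ and $a_{jk}=\delta_{jk}$, equation \eqref{eq:pde} is the harmonic map heat flow from $G$, with the $X_j$ orthonormal, to $\pd{\mathcal{H}}$ with the metric $\Tr(\sigma^{-1}\ed\sigma)^2$. On the torus $\complexes/(\mathbb{Z}+i\mathbb{Z})$, the choices over the ordinary heat semigroup are
\begin{equation}
a=\begin{bmatrix}1&-i\omega\\ i\omega&1\end{bmatrix},\qquad-1\le\omega\le1.
\end{equation}
At $\omega=1$ the equation becomes $\partial_t\sigma=4\sigma\,\partial_{\bar z}(\sigma^{-1}\partial_z\sigma)$. This is Donaldson's heat flow for a Hermitian metric on the trivial holomorphic bundle. The other endpoint belongs to the opposite complex structure, and the harmonic map flow is the midpoint.

Identify the Lie algebra with $\reals^m$ using the basis $(X_j)$. Let $K\subseteq\reals^m$ be compact, with coordinate functions $\xi_j$, and let $N\in\gmeans(K)$ have a weight $\beta$ with $\int\xi_j\ed\beta=0$. In a disc system for $N$ put
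\begin{equation}\label{eq:covariance}
a_{jk}=\int\overline{P(\xi_j\circ\ell)}\,P(\xi_k\circ\ell)\ed\nu.
\end{equation}
We call $a$ the \emph{covariance} of $N$. It does not depend on the system, since \eqref{eq:S} gives
\begin{equation}\label{eq:secondorder}
N\Big(I+\epsilon\sum_j\xi_jB_j\Big)=I-\epsilon^2\sum_{j,k}a_{jk}B_jB_k+O(\epsilon^3)
\end{equation}
for self-adjoint $B_j$. Its real part is $\frac12\int\xi_j\xi_k\ed\beta$.

\begin{theorem}\label{thm:clt}
For $N$ as above, define $N_n\in\gmeans(G)$ by $N_n(\sigma)=N\big(\xi\mapsto\sigma(\exp(\xi/\sqrt n))\big)$. Then $N_n^{*\lfloor nt\rfloor}(\sigma)\to M_t(\sigma)$ for every family $\sigma$ and $t\ge0$, where $(M_t)$ is the diffusion with $b=0$ and matrix \eqref{eq:covariance}. Every diffusion with $b=0$ arises in this way.
\end{theorem}
\begin{proof}
By Taylor's formula, the weights satisfy the assumption of Proposition~\ref{prop:limit} with $r_n=n$ and triple $(0,\re a,0)$. Every $N_n$ is represented on the disc system of $N$, with $\ell_n=\exp(\ell/\sqrt n)$. Let $\sigma$ be $C^2$ with $\sigma(e)=I$. Then $\sqrt n(\sigma\circ\ell_n-I)$ converges uniformly to $\sum_j(\xi_j\circ\ell)X_j\sigma(e)$, and the Toeplitz operators converge to the identity in norm. So $nE(\sigma\circ\ell_n)\to\sum_{j,k}a_{jk}X_j\sigma(e)X_k\sigma(e)$. The generator in Proposition~\ref{prop:limit} is thus the stated one for every ultrafilter, which gives the convergence.

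Given $a\ge0$, write $a_{jk}=\sum_{p=1}^m\overline{z_{pj}}z_{pk}$. The circle system with $\xi_j(\ell(e^{i\theta}))=2\re\sum_pz_{pj}e^{ip\theta}$ has covariance $a$.
\end{proof}

If $N$ commutes with transposition, then \eqref{eq:secondorder} shows that $a$ is real, so the limit depends only on the classical covariance of the weight. This covers the Karcher means, the Ando--Li--Mathias mean \cite{ALM}, and all limits of iterated two-variable means constructed in \cite[Proposition 3.13]{BV}.

\subsection{Lifts of L\'evy processes}\label{sec:lifts}

A \emph{lift} of a classical convolution semigroup is a convolution semigroup of means that has it as its weights.

\begin{corollary}
Every semigroup in Theorem~\ref{thm:hunt} has a lift. The lift is unique iff $c$ has rank at most one and $\eta$ is concentrated on at most one point.
\end{corollary}
\begin{proof}
The measure $\eta$ is $\sigma$-finite, so there is a Borel map $\ell:\reals\to G$ that takes the Lebesgue measure to $\eta$ on $G\setminus\{e\}$. With the Hardy space of the upper half-plane and $a=c$, this gives a lift.

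If $c$ has rank at least two, then $c+i\omega\ge0$ for some nonzero real antisymmetric $\omega$, and we get a second lift. Suppose next that there are disjoint sets of finite positive $\eta$-measure. We can choose $\ell$ so that their preimages are adjacent intervals $J_1,J_2$. Then
\begin{equation}
\int1_{J_1}P1_{J_2}\ed x=\frac{i}{2\pi}\int_{J_1}\int_{J_2}\frac{\ed y\ed x}{x-y}\ne0,
\end{equation}
and the sign changes when $\ell(x)$ is replaced with $\ell(-x)$. Smooth functions vanishing at $e$ are dense in $L^2(\eta)$, so the two forms \eqref{eq:bilinear} differ.

Conversely, let $c$ have rank at most one and let $\eta$ be concentrated on at most one point $g$. Since $0\le a\le a+\bar a=2c$, the matrix $a$ is a real multiple of $c$, so $a=c$. The value $\jump(\sigma)$ depends only on $\sigma(e)$ and $\sigma(g)$, and these are simultaneously diagonalized by a congruence. So $\jump$ is determined by its values on scalar families. There $\gen(\sigma)=\sigma(e)L(\ln\sigma)$ is fixed by the weights.
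\end{proof}

There is a simpler candidate for a jump term. For $N\in\gmeans(G)$, Proposition~\ref{prop:limit} applied to the weighted Kubo--Ando means $\sigma(e)\#_{1/n}N(\sigma)$ shows that
\begin{equation}
\gen_N(\sigma)=\sigma(e)^{1/2}\ln\big(\sigma(e)^{-1/2}N(\sigma)\sigma(e)^{-1/2}\big)\sigma(e)^{1/2}
\end{equation}
is a generator. It moves $\sigma(e)$ along the geodesic towards $N(\sigma)$. Every L\'evy process on a finite group is compound Poisson, so one might expect every generator on a finite group to be a superposition of the $\gen_N$. This is false.

\begin{proposition}
Let $G=\{e,g_1,g_2\}$. Let $\gen$ be the generator given by the upper half-plane with $\ell=g_1$ on $[-1,0)$, $\ell=g_2$ on $[0,1)$, and $\ell=e$ elsewhere. There is no positive Borel measure $\Theta$ on $\gmeans(G)$, finite or infinite, such that $\gen(\sigma)=\int\gen_N(\sigma)\ed\Theta(N)$ for all $\sigma$.
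\end{proposition}
\begin{proof}
In a system of either kind, let $\chi_j$ be the indicator of $\{\ell=g_j\}$, and put
\begin{equation}
p_j=\int\chi_j\ed\nu,\qquad\tilde\chi=2\im P\chi_1,\qquad\kappa=\int\chi_2\tilde\chi\ed\nu.
\end{equation}
In the given half-plane system $p_1=p_2=1$ and $\tilde\chi(x)=\frac1\pi\ln|1+1/x|$. Hence $\kappa=2\lambda_0$, where $\lambda_0=\frac1\pi\ln2$.

Suppose that $\Theta$ exists. Scalar families give $\int p_j(N)\ed\Theta=1$. For $\sigma(e)=I$ and $\sigma(g_j)=I+\epsilon B_j$ we have, uniformly in $N$,
\begin{equation}
\gen_N(\sigma)=\epsilon\sum_jp_jB_j-\epsilon^2\sum_{j,k}\Big(\int\chi_jP\chi_k\ed\nu+\frac{p_jp_k}{2}\Big)B_jB_k+O\big(\epsilon^3(p_1+p_2)\big).
\end{equation}
Integrating and comparing the imaginary parts of the coefficients of $B_2B_1$, we get $\int\kappa(N)\ed\Theta=2\lambda_0$. We reach a contradiction by showing that every disc system with $p_1+p_2>0$ satisfies
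\begin{equation}\label{eq:strict}
\kappa<\lambda_0(p_1+p_2).
\end{equation}

Write $p=p_1$. If $p\in\{0,1\}$, then $\kappa=0$, so assume $0<p<1$. We find the distribution of $\tilde\chi$, which for the circle is due to Stein and Weiss \cite{StW}. For real $s$ let $F_n$ be the function \eqref{eq:factor} for $W=\exp(-2s\chi_1/n)$. By Lemma~\ref{lem:product} and (H2), the power $F_n^n$ has modulus $\exp(s(\chi_1-p))$ and integral $1$. Also $n(F_n-1)\to2sP\chi_1$ in $L^2$. Since $2P\chi_1=\chi_1-p+i\tilde\chi$, dominated convergence gives
\begin{equation}
e^{s(1-p)}\int\chi_1e^{is\tilde\chi}\ed\nu+e^{-sp}\int(1-\chi_1)e^{is\tilde\chi}\ed\nu=1.
\end{equation}
Replacing $s$ with $-s$ and conjugating gives a second linear equation for the two integrals. Solving, we find
\begin{equation}
\int(1-\chi_1)e^{is\tilde\chi}\ed\nu=\frac{\sinh((1-p)s)}{\sinh s}=\int_\reals e^{is\lambda}\frac{\sin\pi p}{2(\cosh\pi\lambda-\cos\pi p)}\ed\lambda.
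\end{equation}
For $\lambda>0$ this density is strictly less than $\pi p/(2(\cosh\pi\lambda-1))$, whose integral over $[\lambda,\infty)$ is $p/(e^{\pi\lambda}-1)$. Therefore
\begin{equation}
\kappa\le\lambda_0p_2+\int(1-\chi_1)(\tilde\chi-\lambda_0)_+\ed\nu<\lambda_0p_2+\int_{\lambda_0}^\infty\frac{p\ed\lambda}{e^{\pi\lambda}-1}=\lambda_0(p_1+p_2),
\end{equation}
which is \eqref{eq:strict}.
\end{proof}

\subsection{Monotones for approximate equivariant transformations}\label{sec:monotones}

Let $\widetilde{D}_\alpha$ be the sandwiched R\'enyi divergence, with natural logarithms. By \cite[Theorem 3.15]{BV}, for $\alpha>1$ the quantity $\widetilde{D}_\alpha(\rho_0\|M_t^\pi(\sigma_0))$ is additive under tensor products and monotone under equivariant relative submajorization. For a diffusion it is computed by solving an ordinary differential equation. If $\pi(\exp sX_j)=e^{-isQ_j}$, then $\sigma_t=M_t^\pi(\sigma_0)$ satisfies
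\begin{equation}\label{eq:ode}
\dot\sigma=-i\sum_jb_j[Q_j,\sigma]-\sum_{j,k}(\re a_{jk})[Q_j,[Q_k,\sigma]]+\sum_{j,k}a_{jk}[Q_j,\sigma]\sigma^{-1}[Q_k,\sigma].
\end{equation}
For the circle group, up to drift and the unit of time, the only nontrivial diffusion is $\dot\sigma=Q\sigma Q-\sigma Q\sigma^{-1}Q\sigma$.

Differentiating at $t=0$ gives conditions for the approximate transformations of \cite[Section 4.2]{BV}. For a positive definite state let $J_{jk}(\rho)=-\Tr[Q_j,\rho]\rho^{-1}[Q_k,\rho]$ be its right logarithmic derivative Fisher information matrix. Its monotonicity under exact equivariant channels is well known (see \cite{Petz}). The flows show that it tolerates a subexponential multiplicative error.

\begin{corollary}
Let $\rho,\rho'$ be positive definite states on representations $\pi,\pi'$ of a compact Lie group. Suppose that there are equivariant completely positive trace-nonincreasing maps with $2^{-o(n)}\rho'^{\otimes n}\le T_n(\rho^{\otimes n})\le\rho'^{\otimes n}$. Then $\Tr\gen(\rho^\pi)\le\Tr\gen(\rho'^{\pi'})$ for every generator $\gen$. In particular, $J(\rho)\ge J(\rho')$ as complex Hermitian matrices.
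\end{corollary}
\begin{proof}
Additivity and monotonicity give $\widetilde{D}_2(\rho\|M_t^\pi(\rho))\ge\widetilde{D}_2(\rho'\|M_t^{\pi'}(\rho'))$, and both sides vanish at $t=0$. The derivative of $\widetilde{D}_2(\rho\|\sigma)=\ln\Tr(\rho\sigma^{-1/2})^2$ at $\sigma=\rho$ in the direction $B$ is $-\Tr B$, which gives the first claim. For a diffusion, \eqref{eq:ode} shows that $-\Tr\gen(\rho^\pi)=\sum_{j,k}a_{jk}J_{jk}(\rho)$, and $a\ge0$ is arbitrary.
\end{proof}

The imaginary part of $a$ matters here. Take the defining representation of $SU(2)$, with $\rho=\operatorname{diag}(p,1-p)$ for $1/2<p<1$, and $\rho'=I-\rho$. The orbit of $\rho'$ is unitarily equivalent to the transpose of the orbit of $\rho$. So the monotones of \cite[Theorem 3.15]{BV} take equal values on $(\pi,\rho,\rho)$ and $(\pi,\rho',\rho')$ for every mean that commutes with transposition. That circle means can detect transposition was shown in \cite{Roy}, and in this example a diffusion suffices. Choose $a_{jk}=\overline{z_j}z_k$ with $\sum_jz_jQ_j=|0\rangle\langle1|$. Then $\sum_{j,k}a_{jk}J_{jk}$ equals $(2p-1)^2/p$ on $\rho$ and the larger value $(2p-1)^2/(1-p)$ on $\rho'$, which excludes the approximate transformation.

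\begin{thebibliography}{99}

\bibitem{ALM} T.~Ando, C.-K.~Li and R.~Mathias. Geometric means. \emph{Linear Algebra Appl.}, 385:305--334, 2004.

\bibitem{BV} G.~Bunth and P.~Vrana. Equivariant relative submajorization. arXiv:2108.13217, 2021.

\bibitem{CH} C.~D.~Cushen and R.~L.~Hudson. A quantum-mechanical central limit theorem. \emph{J. Appl. Probab.}, 8:454--469, 1971.

\bibitem{Don} S.~K.~Donaldson. Anti self-dual Yang--Mills connections over complex algebraic surfaces and stable vector bundles. \emph{Proc. London Math. Soc.}, 50:1--26, 1985.

\bibitem{ES} J.~Eells and J.~H.~Sampson. Harmonic mappings of Riemannian manifolds. \emph{Amer. J. Math.}, 86:109--160, 1964.

\bibitem{FMVW} P.~E.~Frenkel, M.~Mosonyi, P.~Vrana and M.~Weiner. Error bounds for composite quantum hypothesis testing and a new characterization of the weighted Kubo--Ando geometric means. arXiv:2503.13379.

\bibitem{HL} H.~Helson and D.~Lowdenslager. Prediction theory and Fourier series in several variables. \emph{Acta Math.}, 99:165--202, 1958.

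\bibitem{Hunt} G.~A.~Hunt. Semi-groups of measures on Lie groups. \emph{Trans. Amer. Math. Soc.}, 81:264--293, 1956.

\bibitem{Lin} G.~Lindblad. On the generators of quantum dynamical semigroups. \emph{Comm. Math. Phys.}, 48:119--130, 1976.

\bibitem{Loeb} P.~A.~Loeb. Conversion from nonstandard to standard measure spaces and applications in probability theory. \emph{Trans. Amer. Math. Soc.}, 211:113--122, 1975.

\bibitem{Nak} Y.~Nakagawa. NC integral representation for multivariate operator means. arXiv:2612.43660.

\bibitem{Petz} D.~Petz. Monotone metrics on matrix spaces. \emph{Linear Algebra Appl.}, 244:81--96, 1996.

\bibitem{Roy} P.~Roy. Characterization of additive quantum R\'enyi divergences. arXiv:2612.50025.

\bibitem{Sch} M.~Sch\"urmann. \emph{White Noise on Bialgebras}. Lecture Notes in Mathematics 1544, Springer, 1993.

\bibitem{SW} T.~P.~Srinivasan and J.-K.~Wang. Weak-$*$ Dirichlet algebras. In \emph{Function Algebras}, pages 216--249. Scott, Foresman, 1966.

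\bibitem{StW} E.~M.~Stein and G.~Weiss. An extension of a theorem of Marcinkiewicz and some of its applications. \emph{J. Math. Mech.}, 8:263--284, 1959.

\bibitem{Sturm} K.-T.~Sturm. A semigroup approach to harmonic maps. \emph{Potential Anal.}, 23:225--277, 2005.

\bibitem{WM} N.~Wiener and P.~Masani. The prediction theory of multivariate stochastic processes, I. \emph{Acta Math.}, 98:111--150, 1957.

\end{thebibliography}
\end{document}
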